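# Critical Steepness of Level-Set Neural Networks for Elliptic Interface Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid iterative deep Ritz method (H-IDRM) of Hu, Jin, Wang and Xu solves elliptic interface problems from $N$ volumetric samples. Its networks receive a sigmoid of the level-set function, of steepness $\alpha$, as an extra input. We ask how large $\alpha$ may be, and what the method computes when $\alpha$ is too large. For networks with $C^2$ norm at most $K\ll N^{1/d}$ in dimension $d\ge2$, we prove that the method is consistent if and only if $\alpha K^d/N\to0$. Far above this threshold it still converges, but to the solution of a problem with $u=0$ on the interface. At critical steepness, and under a separate bound on the sensitivity to the extra input, the limit solves a nonlinear problem: the interface obeys Tresca's friction law with an explicit coefficient. We also locate the threshold for networks with bounded weights, and give a flux architecture that is consistent for every $\alpha$.

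## 1 Introduction

Diffusion through a composite medium produces a solution with a kink along the material interface, and a flux whose tangential part jumps there. A numerical method has to admit these singularities while excluding jumps of the solution and of the normal flux.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. A level-set function $\phi$ splits it into $\Omega_1=\{\phi>0\}$, $\Omega_2=\{\phi<0\}$ and $\Gamma=\{\phi=0\}$. Set $\mathbf n=-\nabla\phi/|\nabla\phi|$ near $\Gamma$, and let $[w]=w|_{\Omega_2}-w|_{\Omega_1}$ be the jump across $\Gamma$. For a coefficient $a>0$ that is constant on each $\Omega_k$, let $u^*$ solve

$$
-\nabla\cdot(a\nabla u)+cu=f\ \text{ in }\Omega\setminus\Gamma,\qquad [u]=[a\nabla u\cdot\mathbf n]=0\ \text{ on }\Gamma,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}
$$

Many neural solvers for such problems build the geometry into the network, through a subdomain label [1], a cusp function [2, 3] or a sigmoid of the level set [4]. Hu, Jin, Wang and Xu [5] recently proposed level-set neural networks (LSNNs)

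$$
x\mapsto F(x,t_\alpha(x)),\qquad t_\alpha(x)=(1+e^{\alpha\phi(x)})^{-1}, \tag{1.2}
$$

where $F$ is a fully connected network. Their H-IDRM trains LSNNs for the solution and the flux by applying the iteration of [6] to a coercive mixed formulation. No samples are drawn on $\Gamma$, so the loss detects a jump only through the volumetric samples that fall in the transition layer of $t_\alpha$.

This creates a tension. The proof of the approximation result [5, Theorem 3.2] lets $\alpha$ grow with the width, and a larger $\alpha$ leaves fewer samples in the layer. The statistical estimate [5, Proposition 3.1] does not track $\alpha$. We therefore ask: *how steep may the level-set input be, and which problem does the H-IDRM solve when it is too steep?*

Existing theory does not answer this question. The error analyses in [7, 8] use one network per subdomain and sample the interface. Unrestricted networks are known to overfit a fixed sample [9–11], but these results identify no limiting interface condition. Luo and Zhou [12] derived a modified equation for residual minimization with discontinuous coefficients. That defect comes from the strong residual, whereas the formulation in [5] is variationally correct.

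In this work we prove the following.

1. For networks with $\|F\|_{C^2}\le K$, the threshold is exactly $\alpha\asymp N/K^d$, without logarithmic factors. Far above it, the limit vanishes on $\Gamma$ (Theorem 3.1).
2. If $\partial_tF$ is further constrained to be $L$-Lipschitz and $L(\alpha|\Omega|/N)^{1/d}\to\rho$, the limit satisfies
$$
[u]=0,\qquad [a\nabla u\cdot\mathbf n]\in\rho\,\kappa_d|\nabla\phi|^{1/d}\operatorname{Sign}(u)\quad\text{on }\Gamma, \tag{1.3}
$$
where $\operatorname{Sign}(0)=[-1,1]$. The constant $\kappa_d$ is explicit, and $\kappa_2=\pi/16$ (Theorem 3.2). This is the scalar Tresca friction law [13].
3. For the bounded-weight classes of [5], we locate the threshold up to a factor that does not depend on the depth (Theorem 3.3).
4. A change in the flux network alone removes the restriction on $\alpha$ (Theorem 3.4).

To our knowledge, these are the first sharp sampling threshold and the first effective interface law for networks with a level-set input.

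The proofs use several classical ideas. We combine convergence of convex sets [14] with weak convergence under varying measures [15]; see [16] for this approach to neural solvers. The quadrature estimate is a relative-error version of Dudley's dyadic argument [17]. The construction above the threshold uses the first-passage metric studied in [18]. The constant $\kappa_d$ comes from the distance to the nearest sample, as in random quantization [19]. A new term at a critical scaling is familiar from perforated domains [20].

Section 2 describes the method and the limit problems. Section 3 contains the main results, and Section 4 gives an example and discusses their scope. Theorem 3.2 is proved in Appendix A. We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ product and $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1/2}(\Gamma)$ with $H^{1/2}(\Gamma)$. Constants $C$ do not depend on $N$, and $o_P(1)$ tends to zero in probability.

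## 2 The H-IDRM and its limit problems

The following assumption holds throughout.

**Assumption 2.1.** The function $\phi\in C^\infty(\mathbb R^d)$ is positive on $\partial\Omega$, $\Gamma\ne\emptyset$, and $\nabla\phi\ne0$ on $\Gamma$. The functions $c$ and $f$ are bounded and Borel, with $c\ge c_0>0$. The parameters $\sigma_s\ge0$ and $\lambda$ below are fixed, with
$$\lambda>\lambda_0:=\frac{2(1+c_0)^2}{c_0(4+3c_0)}.$$

Let $\pi$ be the nearest-point projection onto $\Gamma$. Then $(\pi x,\phi(x))$ are smooth coordinates near $\Gamma$, and $\nabla t_\alpha=\alpha t_\alpha(1-t_\alpha)|\nabla\phi|\,\mathbf n$.

### 2.1 Mixed formulation and iteration

Let $Y$ consist of the pairs $z=(u,\mathbf p)$ that belong to $H^1(\Omega_k)\times H_{\rm div}(\Omega_k)$ for $k=1,2$. Put $Jz=(u,\nabla u,\mathbf p,\nabla\cdot\mathbf p)$, with piecewise derivatives, and $\|z\|_Y=\|Jz\|_{L^2(\Omega)}$. For $y=(v,\mathbf q)$ and $\omega=(1+c)^{-1}$, the forms of [5] are

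$$
\begin{aligned}
\mathcal A(z,y)&=(a\nabla u-\mathbf p,\nabla v)+(cu-\nabla\cdot\mathbf p,v)+(a^{-1}\mathbf p,\mathbf q)+(\omega(\nabla\cdot\mathbf p+u),\nabla\cdot\mathbf q),\\
\mathcal F(y)&=(f,v)-(\omega f,\nabla\cdot\mathbf q).
\end{aligned}
$$

We write them as $(MJz,Jy)$ and $(\mathbf f,Jy)$. With $R(z)=\sigma_s\|a\nabla u-\mathbf p\|_{L^2(\Omega)}^2$, the surrogate loss is

$$
\mathcal L(z;z')=\tfrac{\lambda^2}2\mathcal A(z-z',z-z')+\lambda\mathcal A(z',z-z')-\lambda\mathcal F(z-z')+R(z).
$$

Let $X_1,X_2,\dots$ be independent and uniform on $\Omega$, and let $I_N(g)=\frac{|\Omega|}N\sum_{i\le N}g(X_i)$. Replacing integrals by $I_N$ defines $(\cdot,\cdot)_N$, $\|\cdot\|_N$ and $\widehat{\mathcal L}$. Given a trial class $\mathcal N$ and tolerances $\epsilon_N\to0$, the H-IDRM selects $z_N^{k+1}\in\mathcal N$, measurably in the sample, such that

$$
\widehat{\mathcal L}(z_N^{k+1};z_N^k)\le\inf_{z\in\mathcal N}\widehat{\mathcal L}(z;z_N^k)+\epsilon_N. \tag{2.1}
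$$

The losses depend only on $Jz$ and $Jz'$, so they make sense for arbitrary square-integrable fields $\xi,\xi'$. The usual contraction argument then applies pointwise.

**Lemma 2.1.** *The symmetric part $M_s$ of $M$ is uniformly positive definite. Equip $\Omega$ with the Lebesgue or the empirical measure, and let $\mathcal C\subset L^2$ be nonempty, closed and convex. The map sending $\xi'$ to the minimizer of the corresponding loss over $\mathcal C$ is a contraction in the norm induced by $M_s$, with factor $\gamma=(1-2(\lambda-\lambda_0)/\lambda^2)^{1/2}$. Its fixed point $\xi\in\mathcal C$ is characterized by*

$$
(M\xi-\mathbf f,\xi-\eta)\le\lambda^{-1}(R(\eta)-R(\xi))\qquad\forall\eta\in\mathcal C. \tag{2.2}
$$

*Proof.* The matrix $M$ consists of the blocks $\begin{pmatrix}a&-1\\0&a^{-1}\end{pmatrix}$ and $\begin{pmatrix}c&-1\\ \omega&\omega\end{pmatrix}$, which have determinant one. Their symmetric parts have positive diagonals and determinants $3/4$ and $(3-2\omega-\omega^2)/4$. Both determinants are at least $1/(2\lambda_0)$.

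On each block, $M_s^{-1/2}MM_s^{-1/2}=I+M_a$, where $M_a$ is skew and $1+\|M_a\|^2=1/\det M_s\le2\lambda_0$. Hence
$$\|I-\lambda^{-1}(I+M_a)\|^2=(1-\lambda^{-1})^2+\lambda^{-2}\|M_a\|^2\le\gamma^2.$$
The map in question is $\xi'\mapsto\xi'-\lambda^{-1}M_s^{-1}(M\xi'-\mathbf f)$ followed by a proximal map, which is nonexpansive. Finally, (2.2) is the optimality condition at $\xi'=\xi$. ∎

### 2.2 Level-set neural networks

The trial functions have the form (1.2), where $F=(U,\mathbf P)$ is a pair of $\tanh$ networks in the variables $(x,t)$. The depth $D\ge2$ is fixed, so there are $D-1$ hidden layers. Let $Q$ be the product of a closed cube containing $\overline\Omega$ with $[0,1]$. Set $\|F\|_{C^2}=\max_{j\le2}\sup_Q|\nabla^jF|$, with Euclidean norms and derivatives in $(x,t)$. We consider three classes.

- In $\mathcal N(K)$, the width and the weights are arbitrary, and $\|F\|_{C^2}\le K$.
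- $\mathcal N(K,L)$ is the subset of $\mathcal N(K)$ in which $|\partial_tU|,|\partial_t\mathbf P|\le L^{1/2}$ and $|\nabla\partial_tU|,|\nabla\partial_t\mathbf P|\le L$ on $Q$.
- In $\mathcal N(D,W,B)$, as in [5], each network has width at most $W$ and parameters bounded in absolute value by $B$.

The first two classes are convex. The numbers $\alpha\ge1$, $K$, $L$, $W$ and $B$ are deterministic and depend on $N$.

We use the fact that $\tanh$ networks with one hidden layer approximate every smooth function in $C^2$ on compact sets [21, Theorem 4.1]. The same holds at depth $D$: let the first $D-2$ layers apply $\tanh$ coordinatewise, which is a diffeomorphism onto its image.

### 2.3 Limit problems

Let $V_d$ be the volume of the unit ball in $\mathbb R^d$. For $\rho\in[0,\infty]$, define

$$
\kappa_d=\int_0^\infty e^{-V_ds^d}ds\int_0^1(t(1-t))^{1/d}dt,\qquad \tau=\rho\,\kappa_d|\nabla\phi|^{1/d}\ \text{ on }\Gamma,
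$$

$$
Y_\rho=\{(u,\mathbf p)\in Y:\ |[u]|\le\tau,\ |[\mathbf p\cdot\mathbf n]|\le\tau\}.
$$

These sets are closed and convex, with $Y_0=H^1(\Omega)\times H_{\rm div}(\Omega)$ and, by convention, $Y_\infty=Y$. Let $\mathcal B(u,v)=(a\nabla u,\nabla v)+(cu,v)$ and

$$
u_\rho=\operatorname*{argmin}_{v\in H_0^1(\Omega)}\ \tfrac12\mathcal B(v,v)-(f,v)+\int_\Gamma\tau|v|,\qquad z_\rho=(u_\rho,a\nabla u_\rho).
$$

For $\rho=\infty$, the last term stands for the constraint $v|_\Gamma=0$, and we call the interface *grounded*. For $\rho=0$ we obtain the exact solution $z^*=(u^*,a\nabla u^*)$.

**Proposition 2.1.** *We have $z_\rho\in Y_\rho$, and $u_\rho$ satisfies (1.3) if $\rho<\infty$. For every $y=(v,\mathbf q)\in Y$,*

$$
\mathcal A(z_\rho,y)-\mathcal F(y)=-\langle[\mathbf q\cdot\mathbf n],u_\rho\rangle. \tag{2.3}
$$

*If $|[\mathbf q\cdot\mathbf n]|\le\tau$, then*

$$
\mathcal A(z_\rho,y-z_\rho)\ge\mathcal F(y-z_\rho). \tag{2.4}
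$$

*Proof.* In each subdomain, $\mathbf p=a\nabla u_\rho$ satisfies $\nabla\cdot\mathbf p+f=cu_\rho$. The left side of (2.3) therefore equals $(\nabla u_\rho,\mathbf q)+(u_\rho,\nabla\cdot\mathbf q)$, and Green's formula gives (2.3). This settles the case $\rho=\infty$.

For $\rho<\infty$, optimality provides $\mu\in\tau\operatorname{Sign}(u_\rho)$ with $\mathcal B(u_\rho,v)+\int_\Gamma\mu v=(f,v)$ for all $v\in H^1_0(\Omega)$. Green's formula gives $[\mathbf p\cdot\mathbf n]=\mu$. The difference of the two sides of (2.4) is then $\int_\Gamma(\tau|u_\rho|-[\mathbf q\cdot\mathbf n]u_\rho)\ge0$. ∎

## 3 Convergence analysis

We write $z_N\to z$ if $\|Jz_N-Jz\|_{L^1(O)}=o_P(1)$ for every open $O\subset\Omega$ at positive distance from $\Gamma$. For the convex classes we make the following assumption.

**Assumption 3.1.** We have $K\to\infty$ and $K^d=o(N)$. The output $z_N=z_N^{k_N}$ is computed by (2.1) from an arbitrary initial guess in the trial class, with $k_N/\log(\alpha K)\to\infty$.

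The condition $K^d=o(N)$ says that the sample spacing in the bulk is smaller than $1/K$.

**Theorem 3.1.** *Let Assumption 3.1 hold with the class $\mathcal N(K)$.*

*(i) If $\alpha K^d/N\to0$, then $z_N\to z^*$, and one may take $O=\Omega$.*

*(ii) If $\alpha K^d/N\not\to0$ and $u^*|_\Gamma\not\equiv0$, then $z_N\not\to z^*$.*

*(iii) If $\alpha K^d/N\to\infty$, then $z_N\to z_\infty$.*

The next result identifies the transition between the two limits.

**Theorem 3.2.** *Let Assumption 3.1 hold with the class $\mathcal N(K,L)$, where $L\to\infty$ and $L^3\le K$. If*
$$L(\alpha|\Omega|/N)^{1/d}\to\rho\in(0,\infty),$$
*then $z_N\to z_\rho$.*

For the nonconvex classes of [5], we let $N\to\infty$ first and $k\to\infty$ afterwards.

**Theorem 3.3.** *Consider $\mathcal N(D,W,B)$ with $W,B\to\infty$, $W^{D+1}B^D\log N=o(N)$ and $z_N^0=0$. For each fixed $k$ and each $O$ as above,*
$$\|Jz_N^k-Jz_\rho\|_{L^1(O)}\le C\gamma^k+o_P(1),$$
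*with $C$ independent of $k$, in the following two cases:*

*(i) $\rho=0$, if $\alpha W^{D+1}B^D\log N=o(N)$;*

*(ii) $\rho=\infty$, if $D\ge3$, $B/\log N\to\infty$ and $\alpha W^{D-3}B^{D-2}/(N\log N)\to\infty$.*

By (2.3), only the normal jump of the flux causes inconsistency. In the spirit of the conforming architectures of [2, 3], we can exclude it by taking

$$
\mathbf P(x,t)=\mathbf P_0(x)+(|\nabla\phi|^2I-\nabla\phi\otimes\nabla\phi)\mathbf P_1(x,t)+\phi\,\mathbf P_2(x,t). \tag{3.1}
$$

This form retains the tangential jump of the flux.

**Theorem 3.4.** *Let Assumption 3.1 hold with the class defined by (3.1), where $U,\mathbf P_0,\mathbf P_1,\mathbf P_2$ are networks of arbitrary width and $C^2$ norm at most $K$. Then $z_N\to z^*$ for every sequence $\alpha\ge1$.*

### 3.1 A convergence criterion

Each proof below uses countably many statements that hold in probability. By the subsequence criterion, we may assume that they hold almost surely, and fix a realization.

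Let $\mathcal T$ be the uniformly closed algebra generated by the polynomials, $\chi_{\Omega_1}$, $c$, $\omega$ and $f$. It is separable, so we may also assume that $I_N(g)\to\int_\Omega g$ for all $g\in\mathcal T$. We use the same symbol for fields with components in $\mathcal T$.

We write $\xi_N\rightharpoonup\xi\in L^2(\Omega)$ if $\|\xi_N\|_N$ is bounded and $(\xi_N,\psi)_N\to(\xi,\psi)$ for all $\psi\in\mathcal T$. Bounded sequences have such weak cluster points, by a diagonal argument and the Riesz theorem. We say that $\xi_N\to\xi$ *strongly* if there are $\psi_j\in\mathcal T$ with $\psi_j\to\xi$ in $L^2(\Omega)$ and $\lim_j\limsup_N\|\xi_N-\psi_j\|_N=0$. The product $(\cdot,\cdot)_N$ of a weakly and a strongly convergent sequence converges to the product of the limits.

A pair $y$ is *piecewise smooth* if it equals some $y_k\in C^\infty(\mathbb R^d)$ on $\Omega_k$. Such pairs are dense in $Y$, and globally smooth pairs are dense in $Y_0$. A piecewise smooth $y$ is *attainable* if $\|Jy_N-Jy\|_N\to0$ for some trial functions $y_N$. Consider two conditions.

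- **(C1)** For any trial functions $y_N$, every weak cluster point of $Jy_N$ is of the form $Jy$ with $y\in Y_\rho$.
- **(C2)** Every element of $Y_\rho$ is a limit in $Y$ of attainable pairs.

**Lemma 3.1.** *Let the trial classes contain $0$ and satisfy (C1) and (C2).*

*(a) If they are convex, $\|F\|_{C^2}\le CK$, and Assumption 3.1 holds, then $Jz_N\to Jz_\rho$ strongly.*

*(b) Without convexity, if $z_N^0=0$, then for each $k$ we have $Jz_N^k\to Jz^k$ strongly, where $\|z^k-z_\rho\|_Y\le C\gamma^k$.*

*Proof.* (a) Apply Lemma 2.1 to the closure of $J\mathcal N$ in the empirical norm, and let $\xi_N$ be the fixed point. Taking $\eta=0$ in (2.2) gives $\|\xi_N\|_N\le C$. By strong convexity, each step (2.1) lies within $C\sqrt{\epsilon_N}$ of the exact step. Since $|Jz|\le C\alpha K$ on the class,
$$\|Jz_N-\xi_N\|_N\le C(\alpha K\gamma^{k_N}+\sqrt{\epsilon_N})\to0.$$
Take a subsequence with $Jz_N\rightharpoonup Jz$. For an attainable $y$, insert $\eta=Jy_N$ in (2.2) and subtract $(M\eta-\mathbf f,\xi_N-\eta)_N$ from both sides. This yields

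$$
C^{-1}\limsup_N\|Jz_N-Jy\|_N^2\le\lambda^{-1}R(y)-\mathcal A(y,z-y)+\mathcal F(z-y). \tag{3.2}
$$

Now let $y\to z_\rho$. Since $R(z_\rho)=0$, the limit of the right side is nonpositive by (C1) and (2.4). This proves strong convergence.

(b) Let $z^0=0$ and $z^{k+1}=\operatorname{argmin}_{Y_\rho}\mathcal L(\cdot;z^k)$. By Lemma 2.1 and (2.4), $\|z^k-z_\rho\|_Y\le C\gamma^k$. Suppose that $Jz_N^k\to Jz^k$ strongly. Up to a constant,
$$\widehat{\mathcal L}(z;z_N^k)=(M'Jz,Jz)_N+(\mathbf b_N,Jz)_N,$$
where $M'$ is symmetric and uniformly positive definite with entries in $\mathcal T$, and $\mathbf b_N$ converges strongly.

Comparison with $0$ shows that $\xi_N=Jz_N^{k+1}$ is bounded. Along a subsequence, $\xi_N\rightharpoonup Jz$ with $z\in Y_\rho$. Put $\delta_N=(M'\xi_N,\xi_N)_N-(M'Jz,Jz)$. For $\psi\in\mathcal T$,
$$(M'(\xi_N-\psi),\xi_N-\psi)_N=(M'(Jz-\psi),Jz-\psi)+\delta_N+o(1).$$
Letting $\psi\to Jz$ gives $\liminf\delta_N\ge0$. Comparison with attainable pairs gives
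$$\mathcal L(z;z^k)+\limsup\delta_N\le\min_{Y_\rho}\mathcal L(\cdot;z^k).$$
Hence $z=z^{k+1}$ and $\delta_N\to0$, so the convergence is strong. ∎

### 3.2 Quadrature error

The criterion requires no uniform convergence of the quadratic loss. It suffices to control integrands that grow linearly in $Jz$.

Set $m=1+\alpha t_\alpha(1-t_\alpha)$. Then $\int_\Omega m\le C$ and $m\le1+\alpha e^{-\alpha|\phi|}$. Let $\Lambda=K^d$ for $\mathcal N(K)$, and $\Lambda=W^{D+1}B^D\log N$ for $\mathcal N(D,W,B)$.

**Lemma 3.2.** *Let $O\subset\Omega$ be a deterministic Borel set, possibly depending on $N$, and let $A=\sup_Om$ satisfy $A\Lambda=o(N)$. Fix a polynomial field $\psi$ and $\epsilon\in(0,1)$. Uniformly over the trial functions $z$, both $g=\chi_O\,\psi\cdot Jz$ and $g=\chi_O|Jz-\psi|$ satisfy*

$$
\Big|I_N(g)-\int_\Omega g\Big|\le\epsilon\int_\Omega|g|+o_P(1). \tag{3.3}
$$

*Proof.* Consider first $\mathcal N(K)$. Since $\nabla t_\alpha=-(m-1)\nabla\phi$, we can write $g=\chi_O\,m\,G\circ\iota$. Here $\iota(x)=(x,t_\alpha(x),1/m(x))$, and the supremum and the Lipschitz constant of $G$ on $Q\times[0,1]$ are at most $CK$. By treating $G_+$ and $G_-$ separately, we may assume $G\ge0$.

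The set $\iota(\Omega)$ meets at most $C2^{jd}$ dyadic cubes of side $2^{-j}$. Indeed, away from $\Gamma$ the map $\iota$ is Lipschitz uniformly in $\alpha$. Near $\Gamma$, its last two components are functions of $\phi$ with total variation at most $2$. It thus suffices to divide the range of $\phi$ into $C2^j$ intervals and $\Gamma$ into $C2^{j(d-1)}$ pieces.

Let $\nu$ and $\widehat\nu$ be the images under $\iota$ of $\chi_Om\,dx$ and of its empirical version. Cubes with $\nu(E)=0$ can be ignored almost surely. For the other cubes, put $\Delta_E=|\widehat\nu(E)-\nu(E)|^2/\nu(E)$. Then
$$|\widehat\nu(E)-\nu(E)|\le\epsilon\nu(E)+\epsilon^{-1}\Delta_E,\qquad\mathbb E\Delta_E\le|\Omega|A/N.$$
On each cube of side $2^{-j}$, let $G_j$ be the infimum of $G$ over that cube, and let $G_{-1}=0$. Both $G_j-G_{j-1}$ and $G-G_j$ lie in $[0,CK2^{-j}]$. Telescoping up to level $n$ gives
$$
|(\widehat\nu-\nu)(G)|\le\epsilon\nu(G)+CK\Big(\epsilon^{-1}\sum_{j=0}^n2^{-j}\sum_{E\text{ of side }2^{-j}}\Delta_E+2^{-n}(\nu+\widehat\nu)(1)\Big).
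$$
The last term does not depend on $z$. Choose $2^{-n}\asymp(A/N)^{1/d}$. Since $d\ge2$, its mean is at most $C\epsilon^{-1}K(A/N)^{1/d}\to0$.

For $\mathcal N(D,W,B)$, the chain rule gives $|g|\le CAW^{D-1}B^D$. There are at most $CW^2$ parameters, and $g$ is Lipschitz in them with constant $CA(WB)^C\le CN^C$. The functions $g$ therefore have a uniform $1/N$-net with at most $\exp(CW^2\log N)$ elements. For each element and each $\delta>0$, Bernstein's inequality gives
$$
\mathbb P\Big(\Big|I_N(g)-\int_\Omega g\Big|>\epsilon\int_\Omega|g|+\delta\Big)\le2\exp\Big(-\frac{\epsilon\delta N}{CAW^{D-1}B^D}\Big).
$$
A union bound completes the proof. ∎

We use (3.3) for rational $\epsilon$ and polynomials with rational coefficients. Taking $\epsilon=1/2$ gives
$$\|Jy_N-\psi\|_{L^1(O)}\le C\|Jy_N-\psi\|_N+o(1)$$
for all trial functions $y_N$. So strong convergence implies convergence in $L^1(O)$. Moreover, if $\|Jy_N\|_N$ is bounded, then so is $\|Jy_N\|_{L^1(O)}$, and (3.3) yields

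$$
\int_O\psi\cdot Jy_N-I_N(\chi_O\,\psi\cdot Jy_N)\to0\qquad\text{for all }\psi\in C(\overline\Omega). \tag{3.4}
$$

If $\Lambda=o(N)$, these conclusions apply to $O=\{|\phi|>\delta\}$ for each $\delta>0$. Weak limits are then distributional limits on $\Omega\setminus\Gamma$, so (C1) holds with $\rho=\infty$. If $\alpha\Lambda=o(N)$, they apply to $O=\Omega$, and (C1) holds with $\rho=0$.

*Proof of Theorems 3.1(i) and 3.3(i).* Every fixed network that is independent of $t$ eventually belongs to the trial class. Thus (C2) holds with $\rho=0$, and Lemma 3.1 applies. ∎

*Proof of Theorem 3.4.* The first part of the proof of Lemma 3.2 uses only $\|F\|_{C^2}\le CK$, so the conclusions away from $\Gamma$ remain valid. By (3.1),
$$\partial_t\mathbf P\cdot\nabla t_\alpha=-\alpha\phi\,t_\alpha(1-t_\alpha)\,\partial_t\mathbf P_2\cdot\nabla\phi.$$
Hence $(\mathbf p,\nabla\cdot\mathbf p)$ is a function of $\iota=(x,t_\alpha,\alpha\phi\,t_\alpha(1-t_\alpha))$ with supremum and Lipschitz constant at most $CK$. The last component of $\iota$ is a fixed function of $\alpha\phi$ with exponentially decaying derivative, so the covering bound still holds.

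The proof of Lemma 3.2, with this $\iota$ and weight $1$ in place of $m$, gives (3.4) on $O=\Omega$ for the flux components. Every weak cluster point therefore has $[\mathbf p\cdot\mathbf n]=0$. Since (2.4) imposes no condition on $[v]$, we may let $y\to z^*$ in (3.2) through networks independent of $t$, and conclude as before. ∎

### 3.3 Transition layers that avoid the samples

Above the threshold, we construct a transition from $0$ to $1$ whose gradient vanishes at every sample.

**Lemma 3.3.** *There is $c_1>0$ with the following property. Let $\alpha\to\infty$, $r\to0$ and $Nr^d/\alpha\le c_1$. With probability tending to one, there is a smooth $\theta:\mathbb R^{d+1}\to[0,1]$ that equals $0$ for $t\le1/5$ and $1$ for $t\ge4/5$, and satisfies*
$$|\nabla\theta|\le4,\qquad|\nabla^2\theta|\le C/r,\qquad\nabla\theta(X_i,t_\alpha(X_i))=0\quad(i\le N).$$

*Proof.* Call $Z_i=(X_i,t_\alpha(X_i))$ *active* if $t_\alpha(X_i)\in[1/5,4/5]$, and put a closed ball of radius $r$ around each active point. The cost of a polygonal path is its length outside these balls. Let $\Theta(\zeta)$ be the infimum of the costs of paths from $\{t\le1/4\}$ to $\zeta$. This function is $1$-Lipschitz and constant on each ball. If $\Theta\ge1/4$ on $\{t\ge3/4\}$, then the mollification of $\min(1,4\Theta)$ at radius $r/2$ has the required properties.

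Otherwise, some path of cost less than $1/4$ joins the two half-spaces. Select the first ball it meets, move to its last visit to that ball, and repeat with the balls not yet selected. This gives distinct active points $Z_{i_1},\dots,Z_{i_n}$ with
$$\tfrac12\le\tfrac14+2rn,\qquad\sum_{j<n}|Z_{i_{j+1}}-Z_{i_j}|\le\tfrac14+2rn\le4rn.$$

For any $\zeta$ and $s>0$, the event that $Z_1$ is active and within distance $s$ of $\zeta$ has probability at most $Cs^d/\alpha$. Indeed, it confines $\pi X_1$ to a set of diameter $Cs$ and $\phi(X_1)$ to an interval of length $Cs/\alpha$. Consequently,
$$\mathbb E\big[e^{-|Z_1-\zeta|/r};\,Z_1\text{ active}\big]\le Cr^d/\alpha.$$
By the exponential Markov inequality, the expected number of such $n$-tuples is at most
$$e^{4n}\,\frac{CN}{\alpha}\Big(\frac{CNr^d}\alpha\Big)^{n-1}\le r^{-d}2^{-n},$$
provided $c_1$ is small. The sum over $n\ge1/(8r)$ tends to zero. ∎

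*Proof of Theorem 3.1(ii) and (iii).* After passing to a subsequence in (ii), we may assume $\liminf\alpha K^d/N>0$. Then $\alpha\to\infty$. Apply Lemma 3.3 with $r=\min\{K^{-1/2},(c_1\alpha/N)^{1/d}\}$. We have $\liminf Kr>0$, and $Kr\to\infty$ in case (iii).

For a piecewise smooth $y$, let $F=y_1+\theta(y_2-y_1)$. Then
$$\|F\|_{C^2}\le C_y+Cr^{-1}\sup_Q|y_2-y_1|.$$
At the samples, $J(F(\cdot,t_\alpha))$ equals $(1-\theta)Jy_1+\theta Jy_2$. This is bounded, and it equals $Jy$ unless $|\phi|\le\alpha^{-1}\log4$. Approximating $F$ by a network within $1/(\alpha N)$ in $C^2$ shows that $y$ is attainable whenever
$$\sup_Q|y_2-y_1|<C^{-1}\liminf Kr.$$
In case (iii) this gives (C2) with $\rho=\infty$, and Lemma 3.1(a) applies.

For (ii), suppose that $z_N\to z^*$. Then $Jz_N\rightharpoonup Jz^*$ by (3.4). Let $w=(v,\mathbf q)$ be piecewise smooth. For small $|s|$, the pair $z^*+sw$ is a limit of attainable pairs, because $z^*$ is a limit of globally smooth ones. The derivation of (3.2) did not use (C2), so
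$$0\le\lambda^{-1}s^2R(w)+s\big(\mathcal A(z^*+sw,w)-\mathcal F(w)\big).$$
Dividing by $s$ and letting $s\to0$ from both sides gives $\mathcal A(z^*,w)=\mathcal F(w)$. By (2.3), $\langle[\mathbf q\cdot\mathbf n],u^*\rangle=0$ for all piecewise smooth $\mathbf q$. Hence $u^*|_\Gamma=0$, a contradiction. ∎

*Proof of Theorem 3.3(ii).* By Lemma 3.1(b), it remains to verify (C2). In each of the first $D-2$ hidden layers, let $d$ neurons apply $\tanh$ coordinatewise to the spatial input, with final result $\Psi(x)$. Let the other $W-d$ neurons be identical, with values $s_j=\tanh v_j$, where
$$v_1=B(t-\tfrac12),\qquad v_{j+1}=(W-d)Bs_j.$$
Put $s=s_{D-2}$, $v=v_{D-2}$ and $\beta=B((W-d)B)^{D-3}$, so that $\beta\le N$ for large $N$. Since $\tanh x\ge\frac12\min(x,1)$ for $x\ge0$, at $t=t_\alpha(x)$ we have
$$|v|\ge C^{-1}\min(\alpha\beta|\phi|,B),\qquad|\nabla(s\circ t_\alpha)|\le C\beta\alpha e^{-\alpha|\phi|}e^{-2|v|}\le CN|\phi|^{-1}e^{-2|v|}.$$

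Choose $\delta_N\to0$ with $\delta_N\ge1/N$ and $\alpha\beta\delta_N/(N\log N)\to\infty$. With probability at least $1-C\delta_N$, all samples satisfy $|\phi|\ge\delta_N/N$. Uniformly on the samples, we then have $|v|/\log N\to\infty$ and $\nabla(s\circ t_\alpha)\to0$, while $s\to-1$ in $\Omega_1$ and $s\to1$ in $\Omega_2$.

Feed $(\Psi(x),s)$ into a fixed network $F_0$ with one hidden layer. The pair with pieces $F_0(\Psi(x),-1)$ and $F_0(\Psi(x),1)$ is then attainable. Such pairs are dense in $Y$. ∎

## 4 Example and discussions

First we quantify the error of the limit in Theorem 3.2.

**Proposition 4.1.** *If $u^*|_\Gamma\not\equiv0$, then for all $\rho\in(0,\infty)$, with $C$ independent of $\rho$,*
$$C^{-1}\min(\rho,1)\le\|u^*-u_\rho\|_{L^2(\Omega)}\le\|u^*-u_\rho\|_{H^1(\Omega)}\le C\min(\rho,1).$$

*Proof.* The error $w=u^*-u_\rho$ satisfies $\mathcal B(w,v)=\int_\Gamma\mu v$ with $|\mu|\le\tau$. Together with $\|u_\rho\|_{H^1(\Omega)}\le C$, this gives the upper bound. For $0<s\le\rho$, the trace theorem and Young's inequality give
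$$(f,w)=\mathcal B(w,w)+\int_\Gamma\tau|u_\rho|\ge\mathcal B(w,w)+\frac sC\int_\Gamma(|u^*|-|w|)\ge\frac sC\|u^*\|_{L^1(\Gamma)}-Cs^2.$$
Take $s$ to be a small multiple of $\min(\rho,1)$. ∎

The spurious law appears even when the medium is homogeneous.

**Example 4.1.** Let $\Omega$ be the unit ball in $\mathbb R^3$, $\phi=|x|^2-1/4$ and $a=c=f=1$. Then $\tau=\kappa_3\rho$ and $u^*|_\Gamma=1-1/\cosh(1/2)>0$. Solving the two radial Dirichlet problems gives $[\nabla u_\infty\cdot\mathbf n]=2\tanh(1/4)$. Checking (1.3), we find
$$u_\rho=u_\infty+\Big(1-\frac{\kappa_3\rho}{2\tanh(1/4)}\Big)_+(u^*-u_\infty).$$
The interface value decreases linearly in $\rho$ and is exactly zero beyond a finite value of $\rho$.

**Remark 4.1 (comparison with [5]).** The constant in [5, Proposition 3.1] must depend on $\alpha$. Indeed, for a fixed network with $U(\cdot,0)\not\equiv U(\cdot,1)$ on $\Gamma$, the exact loss diverges as $\alpha\to\infty$, while the empirical loss almost surely stays bounded. For fixed $\alpha$, the bound in [5] tends to zero when $N\gg W^{6D-4}B^{6D}\log N$. Theorem 3.3 needs only $N\gg\alpha W^{D+1}B^D\log N$, although it gives no rate. Its two conditions on $\alpha$ differ by the factor $W^4B^2\log^2N$.

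**Remark 4.2 (deep Ritz method).** Conditions (C1) and (C2) concern only the trial class and the sample, so they apply to other losses. In the setting of Theorem 3.2, minimize $I_N(\frac12a|\nabla u|^2+\frac12cu^2-fu)$, which corresponds to natural boundary conditions. The proof of Lemma 3.1(b) shows that the limit minimizes the broken energy subject to $|[u]|\le\tau$. Thus the deep Ritz method relaxes the continuity of the solution, whereas the H-IDRM relaxes the conservation of the flux.

**Remark 4.3 (scope).** The results are asymptotic. They concern a fixed sample, nearly global minimizers, a smooth closed interface and zero boundary data without a boundary penalty. They do not describe resampling or a particular optimizer, and they do not conflict with the experiments in [5], where $\alpha=10$. For $\mathcal N(K)$ with $\alpha\asymp N/K^d$, we have proved inconsistency but have not identified the limit.

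## 5 Conclusions

A level-set input of steepness $\alpha$ reduces the effective sample size of the H-IDRM from $N$ to $N/\alpha$. Consistency holds precisely when this reduced sample resolves the network. Otherwise the flux network can place a normal jump between the samples, which leads to Tresca's law at the critical scaling and to a grounded interface beyond it. The broken formulation of [5] already tolerates jumps of the solution, so the change (3.1) in the flux network restores consistency for every steepness.

## Appendix A. Proof of Theorem 3.2

We verify (C1) and (C2); Lemmas 3.1(a) and 3.2 then give the result. Step 1 describes the samples in the layer, Step 2 proves (C1), and Steps 3 and 4 prove (C2).

Let $\ell=(\alpha|\Omega|/N)^{1/d}$, so that $L\ell\to\rho$. Since $L^3\le K=o(N^{1/d})$ and $d\ge2$, we have $\alpha\asymp NL^{-d}\gg N^{2/3}$, and

$$
\frac{K\log\alpha}\alpha\to0,\qquad\frac{L(\sqrt N+K)}\alpha\to0. \tag{A.1}
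$$

Set $S=\{x\in\Omega:|\phi|<\alpha^{-1}\log\alpha\}$ and $\Sigma=\Gamma\times[0,1]\subset\mathbb R^{d+1}$. The map $x\mapsto(x',t)=(\pi x,t_\alpha(x))$ takes $S$ onto $\Gamma\times(\frac1{1+\alpha},\frac\alpha{1+\alpha})$. With $dx'$ the surface measure, we have, uniformly on $S$,

$$
|\nabla t_\alpha|\,dx=(1+o(1))\,dx'dt. \tag{A.2}
$$

*Step 1. Distance to the samples.* Let $\mathcal I$ be the set of indices $i\le N$ with $1/L\le t_\alpha(X_i)\le1-1/L$. It is nonempty with probability tending to one. For $i\in\mathcal I$, put $Z_i=(\pi X_i,t_\alpha(X_i))$, and define
$$\mathrm d(\zeta)=\min\Big\{\operatorname{diam}\Sigma,\ \min_{i\in\mathcal I}|\zeta-Z_i|\Big\},\qquad b(x',t)=\big(|\nabla\phi(x')|\,t(1-t)\big)^{1/d}.$$
By (A.2), the points $Z_i$ have intensity $(1+o(1))(\ell b)^{-d}$ on $\Gamma\times[1/L,1-1/L]$. For $\zeta$ in this set,

$$
\mathbb P(\mathrm d(\zeta)>s\ell)\le e^{-s^d/C},\qquad\mathbb P(\mathrm d(\zeta)>s\ell)\to e^{-V_d(s/b(\zeta))^d}. \tag{A.3}
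$$

The limit is uniform for bounded $s$, for $x'\in\Gamma$, and for $t$ in compact subsets of $(0,1)$.

Let $\varrho$ be a random variable with $\mathbb P(\varrho>s)=e^{-V_ds^d}$. Fix $\eta\in C_c^\infty((0,1);[0,1])$ and a Lipschitz function $\psi$ on $[0,\infty)$ that is constant on $[s_0,\infty)$. We claim that, uniformly on $\Gamma$ and in probability,

$$
G(x'):=\int_0^1\eta(t)\,\psi(\mathrm d(x',t)/\ell)\,dt\ \longrightarrow\ G_\infty(x'):=\int_0^1\eta(t)\,\mathbb E\psi(b(x',t)\varrho)\,dt. \tag{A.4}
$$

The means converge uniformly by (A.3). Deleting $X_i$ changes $G(x')$ by at most $C\ell$. It has no effect unless $i\in\mathcal I$ and $Z_i$ lies within $s_0\ell$ of $\{x'\}\times\operatorname{supp}\eta$, an event of probability at most $C/(N\ell)$. The Doob martingale of $G(x')$ therefore has increments bounded by $C\ell$, and their conditional variances sum to at most $C\ell$.

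Freedman's inequality [22] states that a martingale with increments bounded by $\beta$ and total conditional variance at most $V$ deviates by $\delta$ with probability at most $2\exp(-\delta^2/(2V+2\beta\delta))$. Here the bound is $2e^{-\delta^2/(C\ell)}$ for $\delta\le1$. Since $G$ is $C/\ell$-Lipschitz, a union bound over an $\ell^2$-net of $\Gamma$ proves (A.4).

Take $\psi(s)=\min(s,s_0)$, and let $s_0\to\infty$ and $\eta\to1$. The tail bound in (A.3) controls the remainder in mean. Since $\int_0^1b\,\mathbb E\varrho\,dt=\kappa_d|\nabla\phi|^{1/d}$, we obtain

$$
L\int_{1/L}^{1-1/L}\mathrm d(\cdot,t)\,dt\to\tau\quad\text{in }L^1(\Gamma),\text{ in probability}. \tag{A.5}
$$

*Step 2. The bound on the jumps.* Let $y_N=(u_N,\mathbf p_N)\in\mathcal N(K,L)$ be such that $Jy_N$ converges weakly. By Section 3.2, the limit is $Jy$ for some $y=(u,\mathbf p)\in Y$. Let $(U,\mathbf P)$ be the networks defining $y_N$, and set $H=\partial_t\mathbf P\cdot\mathbf n$. Near $\Gamma$,
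$$\nabla\cdot\mathbf p_N=H(x,t_\alpha)|\nabla t_\alpha|+O(K).$$

Since $\|Jy_N\|_N$ is bounded, $|Jy_N(X_i)|\le C\sqrt N$ for every $i$. For $i\in\mathcal I$ we have $|\nabla t_\alpha(X_i)|\ge\alpha/(CL)$. On $S$ we also have $|H(x,t)-H(\pi x,t)|\le CL\alpha^{-1}\log\alpha$. By (A.1), it follows that $\max_{i\in\mathcal I}|H(Z_i)|\to0$.

On $\Sigma$, the function $H$ is bounded by $\sqrt L$ and is $(L+C\sqrt L)$-Lipschitz. Therefore

$$
\int_0^1|H(x',t)|\,dt\le(1+o(1))\,L\int_{1/L}^{1-1/L}\mathrm d(x',t)\,dt+o(1). \tag{A.6}
$$

Let $\varphi$ be smooth and supported near $\Gamma$, so that $\int_\Omega\nabla\cdot(\varphi\mathbf p_N)=0$. We have $m\le2$ on $\Omega\setminus S$, and $I_N(\chi_S)\to0$. By (3.4), the integral over $\Omega\setminus S$ tends to
$$(\mathbf p,\nabla\varphi)+(\nabla\cdot\mathbf p,\varphi)=-\langle[\mathbf p\cdot\mathbf n],\varphi\rangle.$$
The integral over $S$ equals $\int_S\varphi H|\nabla t_\alpha|+O(K|S|)$, and $K|S|\to0$. Now (A.2), (A.5) and (A.6) give
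$$|\langle[\mathbf p\cdot\mathbf n],\varphi\rangle|\le\int_\Gamma\tau|\varphi|.$$
Thus $|[\mathbf p\cdot\mathbf n]|\le\tau$. The same argument, with the field $u_N\mathbf n$ and $H=\partial_tU$, gives $|[u]|\le\tau$. This proves (C1).

*Step 3. A nearly extremal transition.* Fix $\vartheta\in(0,1)$. Choose $\epsilon\in(0,1)$ and $\eta$ such that (A.4), with $\psi(s)=(\min(s,1/\epsilon)-\epsilon)_+$, has a limit
$$G_\infty>(1+\epsilon)\,\vartheta\,\kappa_d|\nabla\phi|^{1/d}\quad\text{on }\Gamma.$$
Choose a tubular neighborhood $T\Subset\Omega$ of $\Gamma$ such that $\pi$ is locally $(1+\epsilon)$-Lipschitz near $\overline T$. Let $h$ be the mollification in $\mathbb R^{d+1}$, at radius $\epsilon\ell/2$, of $\eta(t)\psi(\mathrm d(\pi x,t)/\ell)$. Then
$$0\le h\le1/\epsilon,\qquad|\nabla h|\le(1+\epsilon)/\ell+C,\qquad|\nabla^2h|\le C\ell^{-2}.$$
For large $N$, we have $h(X_i,t_\alpha(X_i))=0$ for all $X_i\in T$. For $i\in\mathcal I$ this holds because $\psi=0$ on $[0,\epsilon]$. For $i\notin\mathcal I$ it holds because $\eta$ has compact support.

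The function $\bar h(x)=\int_0^1h(x,t)\,dt$ is a mollification of $G\circ\pi$. By (A.4), it converges uniformly near $\overline T$ to the continuous positive function $G_\infty\circ\pi$. For a unit vector $e$ and fixed $s>0$, Taylor's formula gives
$$\ell|\partial_e\bar h(x)|\le s^{-1}|\bar h(x+s\ell e)-\bar h(x)|+Cs.$$
Letting $N\to\infty$ and then $s\to0$ shows that $\ell|\nabla\bar h|\to0$ uniformly.

Define $\theta(x,t)=\bar h(x)^{-1}\int_0^th(x,s)\,ds$ on $T\times[0,1]$. It equals $0$ and $1$ in fixed neighborhoods of $t=0$ and $t=1$, respectively, and $\partial_t\theta(X_i,t_\alpha(X_i))=0$ for all $X_i\in T$. For large $N$,

$$
|\partial_t\theta|\le C,\qquad|\nabla\theta|\le CL,\qquad|\nabla^2\theta|\le CL^2,\qquad|\nabla\partial_t\theta|\le\frac{1+\epsilon+o(1)}{\ell\,G_\infty\circ\pi}\le\frac L{\vartheta\,\tau\circ\pi}. \tag{A.7}
$$

*Step 4. Attainable pairs and density.* Let $y$ be piecewise smooth, with $y_2-y_1=(j,\mathbf w)$. Suppose that $|j|<\tau$ and $|\mathbf w\cdot\mathbf n|<\tau$ on $\Gamma$. Choose $\vartheta<1$, and shrink $T$, so that both quantities are at most $\vartheta^2\tau\circ\pi$ on $T$. Let $\chi\in C_c^\infty(T;[0,1])$ equal $1$ near $\Gamma$, and set
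$$F=(U,\mathbf P)=y_1+t(y_2-y_1)+\chi\,(\theta-t)\,\big(j,(\mathbf w\cdot\mathbf n)\mathbf n\big).$$
By (A.7),
$$\|F\|_{C^2}\le CL^2=o(K),\qquad|\partial_tF|\le C,\qquad|\nabla\partial_tU|,\,|\nabla\partial_t\mathbf P|\le\vartheta L+C.$$
For large $N$, any network within $1/(\alpha N)$ of $F$ in $C^2$ therefore defines some $y_N\in\mathcal N(K,L)$.

Where $\chi=1$, both $\partial_tU$ and $\partial_t\mathbf P\cdot\mathbf n$ vanish at the samples. Elsewhere, $\nabla t_\alpha\to0$ uniformly. Hence $Jy_N=O(L)$ at the samples in $S$, and $Jy_N=Jy+o(1)$ uniformly at the other samples. By (A.1), $L^2I_N(\chi_S)=o_P(1)$, so $y$ is attainable.

It remains to show that these pairs are dense in $Y_\rho$; a countable dense subfamily then suffices for (C2). For $(j,\mu)\in H^{1/2}(\Gamma)\times H^{-1/2}(\Gamma)$, let $v$ and $w$ solve $(1-\Delta)v=(1-\Delta)w=0$ in $\Omega_2$, with $v=j$ and $\nabla w\cdot\mathbf n=\mu$ on $\Gamma$. Then $\mathcal E(j,\mu)=\chi_{\Omega_2}(v,\nabla w)$ is a bounded right inverse of the jump map. It sends smooth data to piecewise smooth pairs.

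If $z\in Y_\rho$ has jumps $(j,\mu)$, then $z-\mathcal E(j,\mu)\in Y_0$ is a limit of globally smooth pairs. The heat semigroup on $\Gamma$ is contractive on $L^\infty$ and strongly continuous on $H^{\pm1/2}$. So the functions
$$(1-s)\,\tau\,e^{s\Delta_\Gamma}(j/\tau),\qquad(1-s)\,\tau\,e^{s\Delta_\Gamma}(\mu/\tau)$$
are smooth, are strictly smaller than $\tau$ in modulus, and converge to $j$ and $\mu$ as $s\downarrow0$. This proves (C2) and the theorem. ∎
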